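\documentclass[a4paper,11pt]{article}
\usepackage[left=2.5cm,right=2.5cm,top=3cm,bottom=3cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eff}{\mathrm{eff}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\I}{\mathbb{I}}

\begin{document}

\begin{center}
\Large\textbf{Certifying the Efficiency of Randomization in Multiple Group Random Coefficient Regression Models with Random Kinship}
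\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}
\textbf{Abstract:} We consider the prediction of individual treatment effects for $N$ related individuals. Their kinship matrix has uniformly random eigenvectors and given eigenvalues, bounded away from zero and infinity. Complete randomization is then asymptotically \textit{A}- and \textit{D}-optimal among allocations with equal group sizes. We ask how much of this efficiency can be verified, for the kinship matrix at hand, by a polynomial certificate of given degree. For two treatment groups and two eigenvalues of equal multiplicity the answer is an exact staircase. In degree $N^\delta$, with $\frac{k-3}{k-2}<\delta<\frac{k-2}{k-1}$ and $k\ge3$, the best certifiable \textit{A}- and \textit{D}-efficiencies are $(1-\rho^k)/(1+\rho^k)$ and $(1+\rho^k)^{-1/(2k)}$, for an explicit $\rho\in(0,1)$. For two treatment groups and any non-degenerate spectrum, certifying \textit{D}-efficiency $1-\epsilon$ takes degree $N^{1-\Theta(1/\ln(1/\epsilon))}$. The certificates are explicit algorithms. The impossibility results are unconditional, but concern polynomial certificates only.
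\end{quote}

\section{Introduction}

Multiple group random coefficient regression (RCR) models describe trials in which every individual receives one treatment, while its responses to all treatments are to be predicted. Prus \cite{prus1,prus2} determined optimal designs for such models with uncorrelated individuals, where a design is described by its group sizes. She named richer covariance structures as an open direction.

In breeding, where these models originate, individuals are correlated through a known kinship matrix. It then matters which individuals share a group, and there are exponentially many designs with the same group sizes. Kinship was included in the allocation of trials to regions in \cite{pfpm}. Designs for the related individuals themselves are found by numerical search (see e.\,g. \cite{cullis}).

A search does not tell us how far its result is from the optimum. In the classical theory this information comes from the equivalence theorem \cite{kw}. For exact designs the resulting bound is accurate if there are many more observations than parameters (see \cite{alsw}), which is never the case when each individual has parameters of its own. Guarantees for determinant maximization such as \cite{ns} lose a constant factor in efficiency, and branch-and-bound methods such as \cite{klq} may need exponential time. So we ask which efficiency bounds can be verified with a given computational effort.

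For other random optimization problems this question has been studied with the degree of a polynomial as the measure of effort (see \cite{hs,kwb}). We use the notion of a polynomial certificate from \cite{kvww}. Proving hardness by hiding a good solution in a random instance is the approach of \cite{bkw}, and orthogonal invariance was used for low-degree bounds in \cite{kmw}. Certificates of subexponential cost for random constraint systems and tensors were constructed in \cite{rrs,wam}. Our certificates adapt the Kikuchi matrices of \cite{wam}, and our critical exponents agree with those of \cite{rrs} for $N^2$ random parity constraints. The tensors in those papers have independent entries, whereas ours are all functions of one matrix.

Here the kinship matrix has uniformly random eigenvectors and a given spectrum in a compact subset of $(0,\infty)$. The efficiency of complete randomization then tends to $1$. For two treatment groups and two eigenvalues of equal multiplicity, we determine the best efficiency that can be certified in degree $N^\delta$, for all $\delta\in(0,1)$ except the jump points $\frac12,\frac23,\frac34,\dots$. It is the value of a truncated moment problem, and each jump adds one moment. For two treatment groups and any non-degenerate spectrum, we show that the certifiable \textit{D}-efficiency stays below $1$ for every $\delta<1$ and tends to $1$ as $\delta\to1$. I know of no earlier exact trade-off of this kind for a design problem. The main step is a harmonic analysis on the Grassmann manifold that remains accurate up to degrees proportional to $N$.

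Section~2 introduces the model, and Section~3 reduces the criteria to a tractable form. Section~4 contains the main results and a numerical example. Section~5 discusses their limitations. The longer proofs are in the Appendix.

\section{Model Specification}

There are $J-1\ge2$ treatments and $N=(J-1)n$ related individuals. A design $\xi$ is a partition of these individuals into treatment groups $S_1,\dots,S_{J-1}$ of size $n$. The control group consists of $m$ further individuals. The observations are
\begin{equation*}
Y_{it}=\mu_i+\alpha_{ji}+\varepsilon_{it},\qquad i\in S_j,\quad t=1,\dots,K,
\end{equation*}
and $Y_{it}=\mu_i+\varepsilon_{it}$ in the control group. The means $\E\mu_i=\mu$ and $\E\alpha_{ji}=\alpha_j$ are unknown. The errors are centered with variance $\sigma^2$, the intercepts have variance $u\sigma^2$, and
\begin{equation*}
\mathrm{Cov}\big((\alpha_{j1},\dots,\alpha_{jN})^\top\big)=v\sigma^2\bG,\qquad j=1,\dots,J-1,
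\end{equation*}
with given $u,v>0$ and a known kinship matrix $\bG$. All other covariances vanish. For $\bG=\I_N$ this is the covariance structure of \cite{prus1}. We put
\begin{equation*}
\tau=u+1/K,\qquad \bB=\I_N+(v/\tau)\,\bG .
\end{equation*}

We assume that
\begin{equation}\label{model}
\bB=\bO\,\mathrm{diag}(b_1,\dots,b_N)\,\bO^\top,\qquad b_+\ge b_1\ge\dots\ge b_N\ge b_-,
\end{equation}
where $\bO$ is a uniformly distributed orthogonal matrix, the $b_i$ are deterministic, and $b_+>b_->1$ are fixed. The experimenter sees $\bG$ before choosing the design. From now on $\E$ refers to the distribution of $\bO$. We let $N\to\infty$ and $m\to\infty$, the latter at any rate.

An example is $\bG=\bX\bX^\top/p$ for an $N\times p$ matrix of independent standard normal marker scores, with $p/N$ tending to a limit larger than $1$. Conditionally on its eigenvalues this matrix satisfies \eqref{model}, almost surely for all large $N$.

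We use the notation
\begin{equation*}
r(x)=\frac{\sqrt x-1}{\sqrt x+1},\qquad r=r(b_+/b_-),\qquad \rho=r^2,\qquad \beta=\frac{\sqrt{b_+}+\sqrt{b_-}}2 .
\end{equation*}
Positive constants $c$ and $C$ may depend on all fixed parameters, but not on $N$.

\section{Prediction}

Let $\Psi$ be the vector of all $(J-1)N$ effects $\alpha_{ji}$. As in \cite{prus1}, $\mathrm A_\Psi(\xi)$ is the trace and $\mathrm D_\Psi(\xi)$ the log-determinant of the mean squared error matrix of its best linear unbiased predictor, for given $\bG$. Let $\bP_j$ be the coordinate projection onto $S_j$, and $\bB_{S_j}$ the corresponding principal submatrix. Define
\begin{equation*}
\bC_j=\big((v\bG)^{-1}+\bP_j/\tau\big)^{-1},\qquad a(\xi)=\sum_j\tr\bC_j,\qquad H(\xi)=\sum_j\ln\det\bB_{S_j}.
\end{equation*}

\begin{lem}\label{l1}
Uniformly in $\xi$ and $\bO$,
\begin{equation*}
\mathrm A_\Psi(\xi)=\sigma^2a(\xi)+o(N),\qquad \mathrm D_\Psi(\xi)=(J-1)\ln\det(\sigma^2v\bG)-H(\xi)+O(\ln N),
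\end{equation*}
and $a(\xi)\ge cN$.
\end{lem}
\begin{proof}
The predictor depends only on the individual means. For known population parameters its mean squared error matrix is block diagonal with blocks $\sigma^2\bC_j\succeq c\,\I_N$, and $\det\bC_j=\det(v\bG)/\det\bB_{S_j}$. Estimating these parameters adds a matrix $\mathbf F\,\mathrm{Cov}(\hat\mu,\hat\alpha_1,\dots,\hat\alpha_{J-1})\,\mathbf F^\top$ with $\|\mathbf F\|^2\le CN$ (see \cite{hen}). The covariance matrix has norm at most $C/\min(n,m)$. So the added matrix is non-negative definite, of rank at most $J$ and of norm $o(N)$.
\end{proof}

Now let $J=3$, so that $N=2n$. Let $\mathcal R$ be the set of symmetric $N\times N$ matrices $\bR$ with $\bR^2=\I_N$ and $\tr\bR=0$. We identify a design with $\bS=\bP_1-\bP_2\in\mathcal R$. With \eqref{model} we associate
\begin{equation}\label{R}
\bR=\bO\,\mathrm{diag}(\I_n,-\I_n)\,\bO^\top,
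\end{equation}
which is uniformly distributed on $\mathcal R$. By the cosine-sine decomposition, for any $\bR,\bS\in\mathcal R$ the space $\mathbb R^N$ is an orthogonal sum of $n$ planes on which
\begin{equation*}
\bS=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad \bR=\begin{pmatrix}\cos\theta_l&\sin\theta_l\\ \sin\theta_l&-\cos\theta_l\end{pmatrix},\qquad \theta_l\in[0,\pi].
\end{equation*}
We call $\theta=(\theta_1,\dots,\theta_n)$ the angles of the pair, and put
\begin{equation*}
p_j=\tr(\bR\bS)^j=2\sum_l\cos(j\theta_l),\qquad p_0=N.
\end{equation*}
Let $\nu$ be the empirical distribution of the $N$ points $e^{\pm2\ii\theta_l}$. Its $j$-th moment is $p_{2j}/N$.

\begin{lem}\label{l2}
Let $J=3$, and let $\bB$ have the eigenvalues $b_+$ and $b_-$, each $n$ times. Then, for a constant $c_0>0$,
\begin{equation*}
a(\xi)=c_0N\int\frac{1-\rho^2}{|1-\rho\zeta|^2}\,d\nu(\zeta),\qquad H(\xi)=N\ln\beta^2+\frac N2\int\ln|1-\rho\zeta|^2\,d\nu(\zeta).
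\end{equation*}
\end{lem}
\begin{proof}
Here $\bB=\frac12(b_++b_-)\I_N+\frac12(b_+-b_-)\bR$. On the $l$-th plane its diagonal entries are $\beta^2|1\pm re^{\ii\theta_l}|^2$. Their product is $\beta^4|1-\rho e^{2\ii\theta_l}|^2$, which gives $H$.

On the same plane, $\bC_1^{-1}$ and $\bC_2^{-1}$ have a common trace that does not depend on $\theta_l$. Their determinants are a fixed multiple of the two diagonal entries. For $2\times2$ matrices $\tr\bX^{-1}=\tr\bX/\det\bX$. So the plane contributes to $a(\xi)$ a fixed multiple of
$|1+re^{\ii\theta_l}|^{-2}+|1-re^{\ii\theta_l}|^{-2}=2(1+\rho)|1-\rho e^{2\ii\theta_l}|^{-2}$.
\end{proof}

The next lemma is a classical extremal property in the trigonometric moment problem.

\begin{lem}\label{l3}
Let $\nu$ be a probability measure on the unit circle whose moments of orders $1,\dots,k-1$ vanish. Then
\begin{equation*}
\int\frac{1-\rho^2}{|1-\rho\zeta|^2}\,d\nu\ge\frac{1-\rho^k}{1+\rho^k},\qquad \int\ln|1-\rho\zeta|^2\,d\nu\le\frac2k\ln(1+\rho^k),
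\end{equation*}
with equality for the uniform distribution on the roots of $\zeta^k=-1$.
\end{lem}
\begin{proof}
The function $F(z)=\int\frac{1+z\zeta}{1-z\zeta}\,d\nu$ has positive real part on the unit disc and equals $1+O(z^k)$. Schwarz's lemma for $(F-1)/(F+1)$ gives $\mathrm{Re}\,F(t)\ge(1-t^k)/(1+t^k)$ for $0\le t<1$. The two integrals are $\mathrm{Re}\,F(\rho)$ and $\int_0^\rho(1-\mathrm{Re}\,F(t))\,dt/t$. For the roots of $-1$ we have $F(z)=(1-z^k)/(1+z^k)$.
\end{proof}

\section{Optimal Design}

\subsection{Efficiency and its certification}

By symmetry, $\E\,\mathrm A_\Psi(\xi)$ and $\E\,\mathrm D_\Psi(\xi)$ do not depend on $\xi$. They are the average values under complete randomization. We define the efficiencies of randomization by
\begin{equation*}
\eff_A(\bG)=\frac{\min_\xi\mathrm A_\Psi(\xi)}{\E\,\mathrm A_\Psi},\qquad \eff_D(\bG)=\exp\left(\frac{\min_\xi\mathrm D_\Psi(\xi)-\E\,\mathrm D_\Psi}{(J-1)N}\right).
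\end{equation*}

\begin{thm}\label{t1}
In model \eqref{model}, both efficiencies tend to $1$ in probability.
\end{thm}
\begin{proof}
For fixed $\xi$, the functions $a$ and $H$ of $\bO$ are $C\sqrt N$-Lipschitz in the Frobenius norm. By the concentration inequality \eqref{conc} in the Appendix, they deviate from their means by more than $t$ with probability at most $2e^{-ct^2}$. There are at most $(J-1)^N$ designs, so with probability tending to $1$ all deviations are $O(\sqrt N)$. Now apply Lemma~\ref{l1}.
\end{proof}

Theorem~\ref{t1} does not exclude a much better design for the particular matrix in front of the experimenter. Let $L=L_N$ be a sequence of degrees. We say that the efficiency $e$ is \textit{certifiable in degree $L$} if, for large $N$, there are real polynomials $f_N$ of degree at most $L$ in the entries of $\bG$ such that
\begin{itemize}
\item[(i)] $f_N(\bG)\ge1$ for \textit{every} $\bG$ with the prescribed eigenvalues and $\eff(\bG)\le e$;
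\item[(ii)] $\E f_N(\bG)^2\to0$.
\end{itemize}
By (i), observing $f_N(\bG)<1$ proves that $\eff(\bG)>e$. By (ii), this observation is made with probability tending to $1$. The polynomials may depend on the eigenvalues. We write $e^*_A(L)$ and $e^*_D(L)$ for the suprema of the certifiable efficiencies.

\subsection{Two eigenvalues}

\begin{thm}\label{t2}
Consider model \eqref{model} with two treatment groups, and let $\bB$ have the eigenvalues $b_+$ and $b_-$, each $N/2$ times. Let $k\ge3$ be a fixed integer. If
\begin{equation*}
L\ge N^{\frac{k-3}{k-2}}\ln^6N\qquad\text{and}\qquad L=o\big(N^{\frac{k-2}{k-1}}\big),
\end{equation*}
then
\begin{equation*}
e^*_A(L)=\frac{1-\rho^k}{1+\rho^k},\qquad e^*_D(L)=(1+\rho^k)^{-1/(2k)}.
\end{equation*}
\end{thm}

The proof rests on two propositions, both valid for arbitrary spectra. The first says that short words in the kinship matrix can be controlled for all designs at once.

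\begin{prop}\label{p1}
Let $\bW=\bO\boldsymbol\Lambda\bO^\top$, where $\boldsymbol\Lambda$ is a deterministic diagonal matrix with trace $0$ and norm at most $1$. Fix $k\ge3$ and $\epsilon>0$. There are polynomials $f_N$ of degree $O(N^{\frac{k-3}{k-2}}\ln^5N)$ with $\E f_N(\bW)^2\to0$ such that $f_N(\bW)<1$ implies
\begin{equation*}
\big|\tr(\bD_1\bW\cdots\bD_w\bW)-\E\tr(\bD_1\bW\cdots\bD_w\bW)\big|\le\epsilon N
\end{equation*}
for all $w\le2k-2$ and all diagonal matrices $\bD_1,\dots,\bD_w$ with entries in $[-1,1]$. They can be evaluated with $\exp\big(O(N^{\frac{k-3}{k-2}}\ln^5N)\big)$ arithmetic operations. For $k=2$ the same holds with degree $O(\ln N)$ and polynomially many operations.
\end{prop}

The second says that a design can be hidden if it is atypical only in longer words. For $J=3$ and $\theta\in[0,\pi]^n$, define a distribution $\mathrm P_\theta$ in three steps. Draw a design $\bS$ uniformly. Draw $\bR$ uniformly among the elements of $\mathcal R$ that have angles $\theta$ with $\bS$. Draw $\bG$ from its conditional distribution given $\bR$ under \eqref{model} and \eqref{R}.

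\begin{prop}\label{p2}
Fix $k\ge3$ and $C_0$, and let $L=o(N^{\frac{k-2}{k-1}})$. Then
\begin{equation*}
|\E_\theta f(\bG)-\E f(\bG)|\le o(1)\,\big(\E f(\bG)^2\big)^{1/2},
\end{equation*}
uniformly over all polynomials $f$ of degree at most $L$ and all $\theta$ with $|p_j(\theta)|\le C_0$ for $1\le j<2k$.
\end{prop}

The propositions are proved in Appendices~\ref{A2} and \ref{A3}.

\begin{proof}[Proof of Theorem~\ref{t2}]
For a fixed design, $\E p_j=O(1)$ for each $j\ge1$ (Appendix~\ref{A1}). So the expectations of the two integrals in Lemma~\ref{l2} tend to $1$ and $0$.

Apply Proposition~\ref{p1} to $\bW=\bR$, which is an affine function of $\bG$, and take $\bD_t=\bS$ for all $t$. If $f_N<1$, then for every design the first $k-1$ moments of $\nu$ have modulus at most $\epsilon+O(1/N)$. By weak compactness, the inequalities of Lemma~\ref{l3} then hold for large $N$ up to an error that tends to $0$ with $\epsilon$. By Lemmas~\ref{l1} and \ref{l2}, every efficiency below the stated value is certifiable.

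Conversely, let $\theta^*$ contain each of the angles
\begin{equation}\label{star}
\frac{\pi}{2k},\ \frac{3\pi}{2k},\ \dots,\ \frac{(2k-1)\pi}{2k}
\end{equation}
$\lfloor n/k\rfloor$ times, and let the remaining angles be $\pi/2$. Then $|p_j(\theta^*)|\le2k$ for $1\le j<2k$, and $\nu$ tends to the uniform distribution on the roots of $\zeta^k=-1$. Hence, under $\mathrm P_{\theta^*}$, the efficiency is always at most the stated value plus $o(1)$. A certificate for a larger efficiency would satisfy $\E_{\theta^*}f_N\ge1$ by (i). But (ii) and Proposition~\ref{p2} give $\E_{\theta^*}f_N\to0$.
\end{proof}

\textbf{Example.} Let $b_+/b_-=100$, so that $\rho=81/121$. The true efficiencies tend to $1$. The certifiable efficiencies are as follows.
\begin{center}
\begin{tabular}{clcc}
\hline
$k$ & degree & \textit{A}-efficiency & \textit{D}-efficiency\\
\hline
1 & $0$ & 0.198 & 0.774\\
2 & $O(\ln N)$ & 0.381 & 0.912\\
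3 & $N^\delta$, $0<\delta<1/2$ & 0.538 & 0.957\\
4 & $N^\delta$, $1/2<\delta<2/3$ & 0.666 & 0.977\\
5 & $N^\delta$, $2/3<\delta<3/4$ & 0.763 & 0.987\\
\hline
\end{tabular}
\end{center}
The last three rows give the exact suprema. The first two are lower bounds for them, from Lemma~\ref{l3} and the case $k=2$ of Proposition~\ref{p1}.

The equivalence theorem for the continuous relaxation cannot improve on the first row. Indeed, the approximate design $\bP_1=\bP_2=\I_N/2$ is at least as good as every exact design, by convexity and symmetry. Its value does not depend on the eigenvectors, so it is also at least as good as the extremal pair for $k=1$.

\subsection{General eigenvalues}

For $J=3$, let $x_N$ be the harmonic mean of $b_1,\dots,b_n$ divided by the arithmetic mean of $b_{n+1},\dots,b_N$. Always $x_N\ge1$. We call the spectrum \textit{non-degenerate} if $x_N\ge x_0$ for some $x_0>1$ and all large $N$. This holds whenever the empirical spectrum has a limit other than a point mass, and in particular for the normal markers of Section~2.

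\begin{thm}\label{t3}
Consider model \eqref{model} and a fixed integer $k\ge3$.
\begin{itemize}
\item[(a)] For any fixed number of treatment groups and $L\ge N^{\frac{k-3}{k-2}}\ln^6N$, both $e^*_A(L)$ and $e^*_D(L)$ are at least $1-C\rho^k$, where $C$ does not depend on $k$.
\item[(b)] For two treatment groups, a non-degenerate spectrum and $L=o(N^{\frac{k-2}{k-1}})$,
\begin{equation*}
e^*_D(L)\le\big(1+r(x_0)^{2k}\big)^{-1/(2k)}<1.
\end{equation*}
\end{itemize}
\end{thm}

The proof is in Appendix~\ref{A4}. Choosing $k$ proportional to $\ln(1/\epsilon)$ in each part gives the following result.

\begin{cor}
For two treatment groups and a non-degenerate spectrum, let $\delta(\epsilon)$ be the infimum of all $\delta>0$ for which the \textit{D}-efficiency $1-\epsilon$ is certifiable in degree $N^\delta$. Then, for all sufficiently small $\epsilon$,
\begin{equation*}
\frac{c}{\ln(1/\epsilon)}\le1-\delta(\epsilon)\le\frac{C}{\ln(1/\epsilon)} .
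\end{equation*}
\end{cor}

\section{Discussion and Conclusions}

For the kinship matrices considered here a nearly optimal design is easy to find, because a random one will do. The difficulty lies in verifying this. In the setting of Theorem~\ref{t2} the certifiable efficiency is constant over whole ranges of degrees and jumps at $N^{1/2},N^{2/3},N^{3/4},\dots$. Below each jump there are kinship matrices that admit a substantially better design and that no polynomial of the given degree distinguishes from typical ones.

Polynomials of degree $L$ are commonly taken as a model for algorithms with running time about $e^L$, up to logarithmic factors in the exponent \cite{kwb}. This correspondence is a heuristic, and no lower bound for arbitrary algorithms is claimed. Lattice methods, for example, can exploit exact algebraic relations. Proposition~\ref{p2} does not depend on such relations, since it also covers random perturbations of the angles \eqref{star} of size $O(1/N)$.

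Exact values were obtained only for two treatment groups and two eigenvalues of equal multiplicity. For general spectra one may expect a moment problem in non-commuting variables. Upper bounds on $e_A^*$ for general spectra, the \textit{E}-criterion, and kinship matrices with family structure remain open.

\appendix
\section{Appendix}

\subsection{Preliminaries}\label{A1}

In \eqref{model} we may take $\bO$ uniform on $SO(N)$. If $F$ is $1$-Lipschitz in the Frobenius norm on $SO(N)$ or on $SO(N/2)\times SO(N/2)$, then (see \cite{meckes}, ch.~5)
\begin{equation}\label{conc}
\E\exp\big(t(F-\E F)\big)\le\exp(Ct^2/N),\qquad t\in\mathbb R .
\end{equation}

We also use the moment inequality of Huang and Tropp \cite{ht}, applied to $SO(N)$, whose Ricci curvature is $(N-2)/4$. For a smooth symmetric matrix function $\mathcal M$ with mean zero and every integer $q\ge1$,
\begin{equation}\label{ht}
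\E\tr\mathcal M^{2q}\le(Cq/N)^q\,\E\tr\Gamma^q,\qquad \Gamma=\sum_e(\partial_e\mathcal M)^2 .
\end{equation}
Here $C$ is absolute and $e$ runs through an orthonormal basis of the tangent space.

Let $N=2n$ and fix $\bS\in\mathcal R$. For uniform $\bR$ the angles have density proportional to $\prod_{l<l'}|\cos\theta_l-\cos\theta_{l'}|$. Up to a constant factor, the Laplace--Beltrami operator of $\mathcal R$ acts on functions of the angles as (see \cite{jc})
\begin{equation*}
\Delta=-\sum_l\partial_l^2+\sum_{l\ne l'}\frac{\sin\theta_l}{\cos\theta_l-\cos\theta_{l'}}\,\partial_l .
\end{equation*}
Symmetrize the second sum and use the identity
\begin{equation*}
\frac{\sin\theta\sin j\theta-\sin\theta'\sin j\theta'}{\cos\theta-\cos\theta'}=-\frac12\sum_{s,t\in\mathbb Z:\ |s|+|t|=j}e^{\ii(s\theta+t\theta')}.
\end{equation*}
This gives
\begin{equation}\label{lap}
\Delta p_j=\frac j2\Big((N+j-1)p_j+\sum_{s=1}^{j-1}\big(p_sp_{j-s}-p_{|j-2s|}\big)\Big),\qquad \sum_l\partial_lp_i\,\partial_lp_j=ij\,(p_{|i-j|}-p_{i+j}).
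\end{equation}
Now $\E\Delta p_j=0$, $|p_j|\le N$, and $\mathrm{Var}\,p_j=O(1)$ by \eqref{conc}. Induction on $j$ therefore yields $\E p_j=O(1)$ for every fixed $j\ge1$.

\subsection{Proof of Proposition~\ref{p1}}\label{A2}

\textit{Step 1: a matrix that bounds all words of one length.} Fix $w\le2k-2$ and $1\le\ell\le N/2$. Let $\mathcal F_\ell$ have an orthonormal basis $\mathbf e_T$ indexed by the $\ell$-subsets of $\{1,\dots,N\}$. Define $\bU_i:\mathcal F_\ell\to\mathcal F_{\ell-1}$ by $\bU_i\mathbf e_T=\mathbf e_{T\setminus\{i\}}$ for $i\in T$, and by $0$ otherwise. For $s\in\{\pm1\}^N$ let $\mathbf v_\ell(s)$ be the unit vector proportional to $\sum_T(\prod_{i\in T}s_i)\mathbf e_T$. Counting subsets gives
\begin{equation*}
\mathbf v_{\ell-1}(s)^\top\bU_i\,\mathbf v_\ell(s)=c_\ell s_i,\qquad c_\ell=\sqrt{\ell(N-\ell+1)}/N\ge\sqrt{\ell/(2N)} .
\end{equation*}
Put $\bU_i^{(t)}=\bU_i$ for odd $t$ and $\bU_i^{(t)}=\bU_i^\top$ for even $t$, and let
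\begin{equation*}
\bM=\sum_{i_1,\dots,i_w}W_{i_1i_2}W_{i_2i_3}\cdots W_{i_wi_1}\ \bU^{(1)}_{i_1}\otimes\dots\otimes\bU^{(w)}_{i_w}.
\end{equation*}
Let $\mathcal M_w$ be the symmetric matrix with zero diagonal blocks and off-diagonal blocks $\bM-\E\bM$ and $(\bM-\E\bM)^\top$. Its order is at most $2N^{w\ell}$. Multiplying $\bM-\E\bM$ on both sides by tensor products of the above unit vectors, we obtain
\begin{equation}\label{word}
\big|\tr(\bD_1\bW\cdots\bD_w\bW)-\E\tr(\bD_1\bW\cdots\bD_w\bW)\big|\le c_\ell^{-w}\|\mathcal M_w\|
\end{equation}
for diagonal sign matrices. By multilinearity the same holds for entries in $[-1,1]$.

\textit{Step 2: its derivatives.} Let $\omega$ be the largest norm of an $\ell\times\ell$ submatrix of $\bW$, and let $h=\lfloor w/2\rfloor$. We claim that the matrix $\Gamma$ in \eqref{ht} satisfies
\begin{equation}\label{gam}
\|\Gamma\|\le CN(\omega^2+\ell/N)^h .
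\end{equation}
The tangent directions change $\bW$ by $\boldsymbol\Omega\bW-\bW\boldsymbol\Omega$, with $\boldsymbol\Omega$ antisymmetric. This linear map of $\boldsymbol\Omega$ has norm at most $2$. So, up to a constant, it suffices to differentiate one of the $w$ factors of $\bM$ with respect to the $N^2$ entries of $\bW$, regarded as free variables.

Let $\bU^{(t)}=\sum_i\mathbf e_i\mathbf e_i^\top\otimes\bU_i^{(t)}$ act on $\mathbb R^N$ and on the $t$-th tensor factor, and let $\bW$ act on $\mathbb R^N$. Operators on different tensor factors commute. Hence the derivatives for the factor $W_{i_ti_{t+1}}$ are the $N^2$ blocks $\bX_{ab}$ of
\begin{equation*}
\bX=\bU^{(t+1)}\bW\bU^{(t+2)}\cdots\bW\bU^{(t)},
\end{equation*}
with cyclic superscripts. We must bound $\sum\bX_{ab}^\top\bX_{ab}$ and $\sum\bX_{ab}\bX_{ab}^\top$. These are the partial traces over $\mathbb R^N$ of $\bX^\top\bX$ and $\bX\bX^\top$.

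Let $\bQ_s$ project onto the span of the vectors $\mathbf e_i\otimes\mathbf e_T$ with $i\in T$ and $|T|=\ell$, where $T$ refers to the $s$-th factor. Its partial trace is $\ell$ times the identity. Each $\bU^{(s)}$ is a partial isometry, with $\bU^{(s)}=\bU^{(s)}\bQ_s$ for odd $s$ and $\bU^{(s)}=\bQ_s\bU^{(s)}$ for even $s$. The operator $\bQ_s\bW\bQ_{s+1}$ is a direct sum of $\ell\times\ell$ submatrices of $\bW$. Therefore $\|\bU^{(s)}\bW\bU^{(s+1)}\|\le\omega$ for the $h$ disjoint pairs $(s,s+1)=(1,2),(3,4),\dots$.

If $(t,t+1)$ is not one of these pairs, then $\|\bX\|\le\omega^h$, and both partial traces have norm at most $N\omega^{2h}$. If it is one of them, then $\|\bX\|\le\omega^{h-1}$ and $\bX=\bQ_{t+1}\bX\bQ_t$, so both have norm at most $\ell\omega^{2h-2}$. This proves \eqref{gam}.

\textit{Step 3: the certificate.} For fixed unit vectors, $\mathbf x^\top\bW\mathbf y$ has mean $0$, because $\tr\bW=0$, and is $2$-Lipschitz in $\bO$. Inequality \eqref{conc} and a union bound over supports and $\frac14$-nets give $\mathrm P(\omega>t)\le2\exp(C\ell\ln N-cNt^2)$. Put $q=\lceil\ell\ln N\rceil$. Then $\E(\omega^2+\ell/N)^{2hq}\le(Cq/N)^{2hq}$, and the order of $\mathcal M_w$ is at most $C^q$. By the Cauchy--Schwarz inequality, \eqref{ht} with $2q$ in place of $q$, and \eqref{gam},
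\begin{equation*}
c_\ell^{-w}\Big(\E\big(\tr\mathcal M_w^{2q}\big)^2\Big)^{\frac1{4q}}\le C\Big(\frac N\ell\Big)^{w/2}\sqrt q\,\Big(\frac qN\Big)^{h/2}\le CN\left(\frac{N^{k-3}\ln^kN}{\ell^{k-2}}\right)^{1/2}.
\end{equation*}
The last step uses $h\le w-h\le k-1$. The right-hand side is $o(N)$ if we take $\ell=\lceil N^{\frac{k-3}{k-2}}\ln^4N\rceil$ for $k\ge3$, and $\ell=1$ for $k=2$. Therefore
\begin{equation*}
f_N=\sum_{w=1}^{2k-2}\tr\left(\frac{\mathcal M_w}{\epsilon Nc_\ell^w}\right)^{2q}
\end{equation*}
has degree $O(q)$ and satisfies $\E f_N^2\to0$. If $f_N<1$, then $\|\mathcal M_w\|<\epsilon Nc_\ell^w$ for all $w$, and \eqref{word} applies.

The entries of $\E\bM$ involve only moments of $\bO$ of bounded order, for which there are explicit formulas \cite{cs}. So $f_N$ can be evaluated with $N^{O(\ell)}$ operations. \qed

\subsection{Proof of Proposition~\ref{p2}}\label{A3}

We use the following known facts. Here $\lambda$ and $\kappa$ are partitions, and $2\lambda$ is obtained by doubling the parts of $\lambda$.
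\begin{itemize}
\item[(F1)] (\cite{jc,hel}) $L^2(\mathcal R)=\bigoplus V_\lambda$, where $\lambda$ has at most $n$ parts and $V_\lambda$ is the irreducible $O(N)$-module with diagram $2\lambda$. The reproducing kernel of $V_\lambda$ is $\dim V_\lambda\cdot\phi_\lambda(\bR,\bS)$. The spherical function $\phi_\lambda$ depends only on the angles and is an eigenfunction of $\Delta$. The average of $g\in V_\lambda$ over all $\bR$ that have angles $\theta$ with $\bS$ is $\phi_\lambda(\theta)g(\bS)$.

\item[(F2)] (\cite{mac}, ch.~VI and VII; \cite{ks}) Give $p_j$ the weight $j$, and put $\nabla_j=j\,\partial/\partial p_j$. Equip $\mathbb R[p_1,p_2,\dots]$ with the scalar product in which monomials are orthogonal and $\|\prod p_j^{m_j}\|^2=\prod(2j)^{m_j}m_j!$. The zonal polynomials $Z_\lambda$ form an orthogonal basis. $Z_\lambda$ has weight $|\lambda|$, and $\|Z_\lambda\|^2$ is the product of the hook lengths of $2\lambda$. It is an eigenfunction of
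\begin{equation*}
\Delta_0=\frac12\sum_j(N+j-1)p_j\nabla_j+\frac12\sum_{i,j}p_ip_j\nabla_{i+j}+\sum_{i,j}p_{i+j}\nabla_i\nabla_j
\end{equation*}
with eigenvalue $E_\lambda=\sum_{(i,j)\in\lambda}(n+2j-i-1)$. Write $Z_\lambda(\bX)$ for its value at $p_j=\tr\bX^j$. This is a polynomial in the eigenvalues of $\bX$ with non-negative coefficients, and $Z_\lambda(\I_M)=\prod_{(i,j)\in\lambda}(M+2j-i-1)$.

\item[(F3)] (\cite{fk}, ch.~XI; \cite{gw,htw}) $\mathrm{Sym}^d(\mathrm{Sym}^2\mathbb C^N)=\bigoplus_{|\lambda|=d}\mathcal W_\lambda$, where $\mathcal W_\lambda$ is the irreducible $GL(N)$-module with diagram $2\lambda$. The orthogonal projection $\Pi_\lambda$ onto it satisfies $\langle\Pi_\lambda\bX^{\otimes d},\mathbf Y^{\otimes d}\rangle=c_\lambda Z_\lambda(\bX\overline{\mathbf Y})$ for symmetric $\bX,\mathbf Y$, with $c_\lambda>0$. For $d\le n$, the traceless tensors in $\mathcal W_\lambda$ form a copy of $V_\lambda$. By Littlewood's restriction rule, all other $O(N)$-components have diagrams strictly contained in $2\lambda$.
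\end{itemize}
Throughout Steps 1--3, $d=|\lambda|$ and $1\le d\le n/2$. In particular $Z_\lambda(\I_n)\ge(n/2)^d$. Constants do not depend on $\lambda$.

\textit{Step 1: zonal and spherical functions.} Decompose $\Pi_\lambda\bS^{\otimes d}$ into $O(N)$-components. Each is fixed by the stabilizer of $\bS$, so only the modules $V_\kappa$ contribute. By (F3),
\begin{equation}\label{eta}
Z_\lambda(\bR\bS)=\sum_{\kappa\subseteq\lambda}\eta_{\lambda\kappa}\,\phi_\kappa(\bR,\bS),\qquad \eta_{\lambda\kappa}\ge0,
\end{equation}
where $c_\lambda\eta_{\lambda\lambda}$ is the squared norm of the traceless part of $\Pi_\lambda\bS^{\otimes d}$.

Take $\bS=\mathrm{diag}(\I_n,-\I_n)$, and let $\mathcal Z$ be spanned by $\mathbf z_l=(\mathbf e_l+\ii\mathbf e_{n+l})/\sqrt2$, $l\le n$. Since $\mathbf z_l^\top\mathbf z_{l'}=0$, all tensors in $\mathcal Z^{\otimes2d}$ are traceless. The orthogonal projection onto $\mathcal Z^{\otimes2d}$ commutes with $\Pi_\lambda$. It maps $\bS^{\otimes d}$ to $\bX^{\otimes d}$, where $\bX=\sum\mathbf z_l\mathbf z_l^\top$, and $\bX\overline\bX$ is a projection of rank $n$. Hence
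\begin{equation}\label{top}
\eta_{\lambda\lambda}\ge Z_\lambda(\I_n).
\end{equation}

\textit{Step 2: averaging over the design.} Let $\bS$ and $\bS'$ be independent uniform designs, and put $\psi_\lambda=\E\phi_\lambda(\bS,\bS')$. Since $\phi_\kappa$ is a positive definite kernel, all $\psi_\kappa$ are non-negative. So \eqref{eta} and \eqref{top} give $\psi_\lambda\le\E Z_\lambda(\bS\bS')/Z_\lambda(\I_n)$.

Put $\gamma=d/N\le1/4$. Let $y_1,\dots,y_N$ be independent, equal to $\gamma^{-1/2}$ with probability $\gamma$ and to $0$ otherwise. Then $\E y_i=\gamma^{1/2}$, and all higher moments are at least $1$. Consider a monomial of degree $d$, and let $T$ be the set of variables with odd exponent. Its expectation at $y$ is at least $\gamma^{|T|/2}$. Its expectation at the diagonal of $\bS\bS'$ is $(\E\prod_{i\in T}S_{ii})^2$. This vanishes for odd $|T|$, and otherwise equals
\begin{equation*}
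\prod_{i=1}^{|T|/2}\Big(\frac{2i-1}{N-2i+1}\Big)^2\le(4\gamma/3)^{|T|}\le\gamma^{|T|/2}.
\end{equation*}
The coefficients of $Z_\lambda$ are non-negative. So, for $M$ binomial with parameters $N$ and $\gamma$,
\begin{equation*}
\E Z_\lambda(\bS\bS')\le\gamma^{-d/2}\,\E Z_\lambda(\I_M)\le\gamma^{-d/2}\,\E(M+2d)^d\le\gamma^{-d/2}\,d!\,\E e^{M+2d}\le\gamma^{-d/2}(e^4d)^d .
\end{equation*}
We conclude that
\begin{equation}\label{psi}
\psi_\lambda\le C^d(d/N)^{d/2}.
\end{equation}

\textit{Step 3: the value at $\theta$.} Inverting the triangular system \eqref{eta} gives $\phi_\lambda=F_0+\dots+F_d$. Here $F_0=Z_\lambda/\eta_{\lambda\lambda}$, and $F_s$ is a combination of the $Z_\kappa$ with $\kappa\subseteq\lambda$ and $|\kappa|=d-s$. The functions $p_1,\dots,p_n$ of the angles are algebraically independent, so we may compute in the polynomial ring of (F2). By \eqref{lap}, $\Delta=\Delta_0-\sum_{t\ge1}\Delta_t$, where
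\begin{equation*}
\Delta_t=n\nabla_{2t}+\sum_{j\ge1}p_j\nabla_{j+2t}+N\nabla_t^2+2\sum_{j\ge1}p_j\nabla_{j+t}\nabla_t
\end{equation*}
lowers the weight by $2t$.

The adjoint of multiplication by $p_j$ is $2\nabla_j$, and $\sum p_j\nabla_j$ multiplies a monomial by its weight. Hence $2\sum_j\|\nabla_jF\|^2\le d\|F\|^2$ for $F$ of weight at most $d$. On such polynomials $\|\nabla_t\|\le\sqrt{d/2}$, and $\|\sum_jp_j\nabla_{j+t}\|\le d$ by the Cauchy--Schwarz inequality. Thus $\|\Delta_t\|\le4nd$.

Comparing terms of weight $d$ shows that the eigenvalue of $\phi_\lambda$ is $E_\lambda$. The terms of weight $d-s$ give
\begin{equation*}
(\Delta_0-E_\lambda)F_s=\sum_{1\le t\le s/2}\Delta_tF_{s-2t}.
\end{equation*}
Every cell of $\lambda$ contributes at least $n/2$ to $E_\lambda$. So $E_\lambda-E_\kappa\ge sn/2$ for all $\kappa$ occurring in $F_s$, and $\|F_s\|\le(8d/s)\sum_{s'<s}\|F_{s'}\|$. By induction,
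\begin{equation}\label{rec}
\sum_{s=0}^d\|F_s\|\le\|F_0\|\prod_{s=1}^d\Big(1+\frac{8d}s\Big)=\binom{9d}d\|F_0\|\le2^{9d}\|F_0\|.
\end{equation}
The hook-content formula gives $\dim V_\lambda\le\dim\mathcal W_\lambda\le(N+2d)^{2d}/\|Z_\lambda\|^2$. Together with \eqref{top},
\begin{equation}\label{dim}
\dim V_\lambda\,\|F_0\|^2\le6^{2d}.
\end{equation}

For $F$ of weight at most $d$ and $0<z\le1$, the Cauchy--Schwarz inequality in the monomial basis gives
\begin{equation*}
F(\theta)^2\le\|F\|^2z^{-d}\exp\Big(\sum_{j\ge1}\frac{z^jp_j(\theta)^2}{2j}\Big).
\end{equation*}
Take $z=(d/N^2)^{1/(2k)}$, which is at most $1/2$ for large $N$. Since $|p_j|\le C_0$ for $j<2k$ and $|p_j|\le N$ for all $j$, the exponent is at most $Cd$. With \eqref{rec} and \eqref{dim} we obtain
\begin{equation}\label{phi}
\dim V_\lambda\,\phi_\lambda(\theta)^2\le C^d(N^2/d)^{d/(2k)}.
\end{equation}

\textit{Step 4: conclusion.} Put $g(\bR)=\E(f(\bG)\mid\bR)$, so that $\E g^2\le\E f^2$. The map $f\mapsto g$ commutes with $O(N)$, and $V_\lambda$ does not occur in tensors of order less than $2|\lambda|$. Hence $g=\sum_{|\lambda|\le L}g_\lambda$ with $g_\lambda\in V_\lambda$. By (F1),
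\begin{equation*}
\E_\theta f-\E f=\sum_{1\le|\lambda|\le L}\phi_\lambda(\theta)\,\E_{\bS}\,g_\lambda(\bS),\qquad \big(\E_\bS\,g_\lambda(\bS)\big)^2\le\E g_\lambda^2\cdot\dim V_\lambda\,\psi_\lambda,
\end{equation*}
where $\E_\bS$ is the average over designs. There are at most $2^d$ partitions of $d$, and $L\le n/2$ for large $N$. So \eqref{psi} and \eqref{phi} yield
\begin{equation*}
(\E_\theta f-\E f)^2\le\E f^2\sum_{d=1}^L\left(C\Big(\frac{d}{N^{(k-2)/(k-1)}}\Big)^{\frac{k-1}{2k}}\right)^d=o(1)\,\E f^2 .
\end{equation*}
This proves the proposition. \qed

\subsection{Proof of Theorem~\ref{t3}}\label{A4}

(a) Parametrize $[b_-,b_+]$ by $x=\beta^2|1+re^{\ii\theta}|^2$, so that $\cos\theta$ is affine in $x$. The $j$-th Fourier coefficients of $\ln x$ and $1/x$ are $O(r^j)$. So both functions are uniformly within $C\rho^k$ of polynomials in $x$ of degree $2k-4$, with $C$ independent of $k$. Substitute these polynomials in $H$ and in
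\begin{equation*}
\bC_j=v\bG-(v^2/\tau)\,\bG\bP_j\bB_{S_j}^{-1}\bP_j\bG .
\end{equation*}
This changes $H$ and $a$ by at most $C\rho^kN$.

Put $\bW=(\bB-N^{-1}\tr\bB\cdot\I_N)/b_+$. Up to deterministic terms, the new expressions are linear combinations of traces $\tr(\bD_1\bW\cdots\bD_w\bW)$ with $w\le2k-2$ and $\bD_t\in\{\I_N,\bP_j\}$. Their coefficients are bounded in $N$. Apply Proposition~\ref{p1} with $\epsilon$ small in terms of $k$. Then $f_N<1$ implies that $|H-\E H|$ and $|a-\E a|$ are at most $C\rho^kN$ for every design. The claim follows from Lemma~\ref{l1}.

(b) We show that the hidden design remains good under $\mathrm P_{\theta^*}$, with $\theta^*$ from \eqref{star}. As in finite free probability \cite{mss}, we work with expected determinants.

Let $\bar e_i^{\,+}$ and $\bar e_i^{\,-}$ be the $i$-th elementary symmetric means of $b_1,\dots,b_n$ and of $b_{n+1},\dots,b_N$. Put $y_i=\bar e_i^{\,+}\bar e_{n-i}^{\,-}$ and
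\begin{equation*}
Q_\theta(x)=\prod_{l=1}^n\Big(x\cos^2\frac{\theta_l}2+\sin^2\frac{\theta_l}2\Big)=\Big(\frac{\sqrt x+1}2\Big)^{2n}\prod_{l=1}^n\big|1+r(x)e^{\ii\theta_l}\big|^2=\sum_{i=0}^nq_i(\theta)x^i .
\end{equation*}
Given $\bR$, the matrix $\bB$ is rotated independently and uniformly on the two eigenspaces $\mathcal E_\pm$ of $\bR$. By Schur's lemma, $\E(\wedge^n\bB\mid\bR)$ acts on $\wedge^i\mathcal E_+\otimes\wedge^{n-i}\mathcal E_-$ as the scalar $y_i$. The unit $n$-vector spanned by the coordinates in $S_1$ has squared norm $q_i(\theta)$ in this subspace. Therefore
\begin{equation*}
\E(\det\bB_{S_1}\mid\bR)=\sum_iy_i\,q_i(\theta).
\end{equation*}

By Newton's inequalities, the positive sequences $y_i$ and $q_i^*=q_i(\theta^*)$ are log-concave, and $x_N\le y_{i+1}/y_i\le b_+/b_-$. Let $s$ maximize $y_iq_i^*$. Then the intervals $[y_{s+1}/y_s,\ y_s/y_{s-1}]$ and $[q^*_{s-1}/q^*_s,\ q^*_s/q^*_{s+1}]$ have a common point $x\in[x_0,b_+/b_-]$. (For $s=0$ take $x=y_1/y_0$, and for $s=n$ take $x=y_n/y_{n-1}$.) For this $x$, the index $s$ maximizes both $y_ix^{-i}$ and $q_i^*x^i$. Hence, for every $\theta$,
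\begin{equation*}
\sum_iy_iq_i(\theta)\le y_sx^{-s}Q_\theta(x),\qquad \sum_iy_iq_i^*\ge\frac{y_sx^{-s}Q_{\theta^*}(x)}{n+1}.
\end{equation*}

By \eqref{conc} and Jensen's inequality, $\E(\ln\det\bB_{S_1}\mid\bR)$ and $\ln\E(\det\bB_{S_1}\mid\bR)$ differ by $O(1)$. Since $\E p_j=O(1)$ for each $j$ and $r(x)\le r<1$, the expectation of $\sum_l\ln|1+r(x)e^{\ii\theta_l}|^2$ is $o(N)$. At $\theta^*$ this sum is $(n/k)\ln(1+r(x)^{2k})+O(1)$. The same argument applies to $S_2$, because $\theta^*$ is invariant, up to order, under $\theta\mapsto\pi-\theta$. So the hidden design satisfies
\begin{equation*}
\E_{\theta^*}(H\mid\bR,\bS)\ge\E H+\frac Nk\ln\big(1+r(x_0)^{2k}\big)-o(N).
\end{equation*}

Let $e$ exceed the bound in (b). By \eqref{conc} and Lemma~\ref{l1}, $\mathrm P_{\theta^*}(\eff_D>e)\le\exp(-cN^2)$ for large $N$. Suppose that $f_N$ certifies $e$. The polynomials of degree at most $L$, restricted to the matrices with the prescribed eigenvalues, form an invariant function space of dimension at most $(N^2+1)^L$ on a homogeneous space. Its reproducing kernel equals this dimension on the diagonal, so $\sup f_N^2\le(N^2+1)^L\,\E f_N^2$. Since $L\le N$,
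\begin{equation*}
\E_{\theta^*}f_N\ge1-\exp(-cN^2)\big(1+\sup|f_N|\big)\to1 .
\end{equation*}
This contradicts (ii) and Proposition~\ref{p2}. \qed

\begin{thebibliography}{99}\small
\bibitem{alsw} Allen-Zhu, Z., Li, Y., Singh, A. and Wang, Y. (2017). Near-optimal discrete optimization for experimental design: a regret minimization approach. arXiv:1711.05174.
\bibitem{bkw} Bandeira, A. S., Kunisky, D. and Wein, A. S. (2020). Computational hardness of certifying bounds on constrained PCA problems. \textit{Proc. ITCS}.
\bibitem{cs} Collins, B. and \'Sniady, P. (2006). Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. \textit{Comm. Math. Phys.} 264, 773--795.
\bibitem{cullis} Cullis, B. R., Smith, A. B., Hughes, D. G. D. and Butler, D. (2026). The design of selection experiments using a model-based approach. arXiv:2605.11540.
\bibitem{fk} Faraut, J. and Kor\'anyi, A. (1994). \textit{Analysis on Symmetric Cones}. Oxford University Press.
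\bibitem{gw} Goodman, R. and Wallach, N. R. (2009). \textit{Symmetry, Representations, and Invariants}. Springer.
\bibitem{hel} Helgason, S. (1984). \textit{Groups and Geometric Analysis}. Academic Press.
\bibitem{hen} Henderson, C. R. (1975). Best linear unbiased estimation and prediction under a selection model. \textit{Biometrics} 31, 423--447.
\bibitem{hs} Hopkins, S. B. and Steurer, D. (2017). Efficient Bayesian estimation from few samples: community detection and related problems. \textit{Proc. FOCS}.
\bibitem{htw} Howe, R., Tan, E.-C. and Willenbring, J. F. (2005). Stable branching rules for classical symmetric pairs. \textit{Trans. Amer. Math. Soc.} 357, 1601--1626.
\bibitem{ht} Huang, D. and Tropp, J. A. (2021). Nonlinear matrix concentration via semigroup methods. \textit{Electron. J. Probab.} 26.
\bibitem{jc} James, A. T. and Constantine, A. G. (1974). Generalized Jacobi polynomials as spherical functions of the Grassmann manifold. \textit{Proc. London Math. Soc.} 29, 174--192.
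\bibitem{kw} Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum problems. \textit{Canad. J. Math.} 12, 363--366.
\bibitem{ks} Knop, F. and Sahi, S. (1997). A recursion and a combinatorial formula for Jack polynomials. \textit{Invent. Math.} 128, 9--22.
\bibitem{klq} Ko, C.-W., Lee, J. and Queyranne, M. (1995). An exact algorithm for maximum entropy sampling. \textit{Oper. Res.} 43, 684--691.
\bibitem{kvww} Kothari, P. K., Vempala, S. S., Wein, A. S. and Xu, J. (2023). Is planted coloring easier than planted clique? \textit{Proc. COLT}.
\bibitem{kmw} Kunisky, D., Moore, C. and Wein, A. S. (2024). Tensor cumulants for statistical inference on invariant distributions. \textit{Proc. FOCS}.
\bibitem{kwb} Kunisky, D., Wein, A. S. and Bandeira, A. S. (2019). Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636.
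\bibitem{mac} Macdonald, I. G. (1995). \textit{Symmetric Functions and Hall Polynomials}, 2nd ed. Oxford University Press.
\bibitem{mss} Marcus, A. W., Spielman, D. A. and Srivastava, N. (2022). Finite free convolutions of polynomials. \textit{Probab. Theory Related Fields} 182, 807--848.
\bibitem{meckes} Meckes, E. S. (2019). \textit{The Random Matrix Theory of the Classical Compact Groups}. Cambridge University Press.
\bibitem{ns} Nikolov, A. and Singh, M. (2016). Maximizing determinants under partition constraints. \textit{Proc. STOC}.
\bibitem{prus1} Prus, M. (2018). Optimal designs in multiple group random coefficient regression models. arXiv:1807.10042.
\bibitem{prus2} Prus, M. (2018). Optimal designs for prediction in two treatment groups random coefficient regression models. arXiv:1812.09514.
\bibitem{pfpm} Prus, M., Filov\'a, L., Piepho, H.-P. and Malik, W. A. (2026). Optimal allocation of trials to sub-regions in crop variety testing with multiple years and correlated genotype effects. arXiv:2604.27831.
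\bibitem{rrs} Raghavendra, P., Rao, S. and Schramm, T. (2017). Strongly refuting random CSPs below the spectral threshold. \textit{Proc. STOC}.
\bibitem{wam} Wein, A. S., El Alaoui, A. and Moore, C. (2019). The Kikuchi hierarchy and tensor PCA. \textit{Proc. FOCS}.
\end{thebibliography}

\end{document}
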